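# On the hardness of identifying the optimal partition of well-conditioned semidefinite optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal partition $(\mathcal B,\mathcal T,\mathcal N)$ of a semidefinite optimization problem records the ranges of its maximally complementary solutions. Mohammad-Nezhad and Terlaky showed that its dimensions can be read from the central path, below a threshold that depends on a condition number $\sigma$, the degree of singularity $d$, and an unquantified error bound constant. We show that bounds on $\sigma$ and $d$ do not make identification easier in the worst case. All our problems have integer data of polynomial magnitude and come with polynomially conditioned interior points. First, exact semidefinite feasibility reduces in polynomial time to deciding whether $\dim\mathcal B$ is $1$ or $3$ in a problem with $\sigma=1$, $d=2$ and $\dim\mathcal N=1$. Second, deciding strict complementarity is PosSLP-hard when $\sigma\ge 1/2$ and $\dim\mathcal T\le1$. The values $d=2$ and $\dim\mathcal T=1$ are the smallest at which strict complementarity can fail. Third, there are problems of order $n$ with $\sigma\ge1/2$ and $\dim\mathcal T=1$ whose central solutions keep the eigenvalue pattern of a strictly complementary problem for all $\mu\ge2^{-2^{n/3-3}}$.

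**Key words.** Semidefinite optimization, Optimal partition, Condition number, Degree of singularity, Strict complementarity, Computational complexity

**AMS subject classifications.** 90C22, 90C51, 90C60

## 1. Introduction

In semidefinite optimization (SDO), a linear function is minimized over an affine section of the cone of positive semidefinite matrices. With $C\bullet X:=\operatorname{tr}(CX)$, the primal and dual problems are

$$(P)\quad \min\{C\bullet X\mid A^i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\quad \max\Big\{b^Ty\ \Big|\ \sum_{i=1}^m y_iA^i+S=C,\ S\succeq0\Big\},$$

where all matrices lie in the space $\mathbb S^n$ of symmetric matrices of order $n$. We assume that the $A^i$ are linearly independent and that both problems have positive definite feasible solutions. The optimal sets $\mathcal P^*$ and $\mathcal D^*$ are then nonempty and compact. For each $\mu>0$, exactly one feasible pair $(X(\mu),S(\mu))$ satisfies $XS=\mu I$, and these central solutions form the central path.

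An optimal pair $(X^*,S^*)$ is maximally complementary if both matrices have the largest possible rank. The ranges $\mathcal B:=\mathcal R(X^*)$ and $\mathcal N:=\mathcal R(S^*)$, together with $\mathcal T:=(\mathcal B+\mathcal N)^\perp$, form the optimal partition [10, 12, 13]. Strict complementarity means $\mathcal T=\{0\}$. In linear optimization, an interior point method finds the optimal partition in polynomial time [23].

For SDO, Mohammad-Nezhad and Terlaky [15, Theorem 10] proved that $\dim\mathcal B$ eigenvalues of $X(\mu)$ are at least $\sigma/n$, that $\dim\mathcal N$ of them are at most $n\mu/\sigma$, and that each remaining eigenvalue satisfies

$$\lambda\le c\sqrt n\,(n\mu)^{2^{-d}}.\tag{1}$$

Here $\sigma$ measures the smallest positive eigenvalue of a maximally complementary pair, and $d$ is the degree of singularity of the optimality conditions. The constant $c$ comes, without an estimate, from Sturm's error bound [21]. These bounds separate the three groups of eigenvalues for small $\mu$, and the rounding procedure of [15] starts from that separation. One may hope that $c$ can be dispensed with, so that problems with moderate $\sigma$ and $d$ are easy.

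The known examples of slow convergence in [12, Example 3.3] and [21] have $d$ growing with $n$. The relation between $d$ and convergence is studied further in [16, 20], and an exponential time algorithm for the limit of the central path is given in [2]. Solutions of doubly exponential magnitude are treated in [17, 18].

On the complexity side, let SDF denote exact semidefinite feasibility: given integer data, is there $Y\succeq0$ with $M^j\bullet Y\le a_j$ for all $j$? Let PosSLP denote the problem of deciding whether an integer, computed from $1$ by a given sequence of additions, subtractions and multiplications, is positive [1]. Tarasov and Vyalyi [22] reduced PosSLP to SDF. Neither problem is known to be in NP; see [19] for SDF and [6] for conditional hardness of PosSLP. Deciding whether an optimal face contains a matrix of rank one is NP-hard [4], but that concerns the minimum rank, while the optimal partition concerns the maximum. To our knowledge, no hardness result for the optimal partition was available with $\sigma$ and $d$ under control.

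In this paper, we prove the following for well scaled problems (Definition 3).

1. Identification is as hard as SDF when $\sigma=1$, $d=2$, $\dim\mathcal N=1$ and $\dim\mathcal B\le3$. Even if $\dim\mathcal B=2$ is known, finding a vector at an angle less than $45^\circ$ from $\mathcal B$ is as hard as SDF (Theorem 12 and Corollary 13). Conversely, computing $\dim\mathcal B$ for an arbitrary problem reduces to SDF (Lemma 5).
2. Deciding strict complementarity is PosSLP-hard when $\sigma\ge1/2$ and $\dim\mathcal T\le1$ (Theorem 16).
3. With no complexity assumption, the constant in (1) can be doubly exponential in $n$ when $\sigma\ge1/2$, $d=2$ and $\dim\mathcal T=1$ (Theorem 17).

If $\sigma\ge1/2$ and either $d\le1$ or $\mathcal T=\{0\}$ is promised, the method of [15] needs only polynomially many iterations (Remark 6). Thus hardness begins at the first value of each parameter that this case does not cover.

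The main step is Theorem 9. It converts an arbitrary feasibility problem into a homogeneous system whose positive semidefinite solutions are either zero alone or the multiples of one well-conditioned matrix of rank two. Section 2 fixes the definitions, and Section 3 proves that theorem. Section 4 derives the first result, and Section 5 proves the other two.

We write $\lambda_{[i]}(X)$ for the $i$th largest eigenvalue, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\operatorname{Diag}$ for a block diagonal matrix. Two known facts are used repeatedly.

**LEMMA 1** (see, e.g., Proposition 1 in [17]). *If a linear subspace of $\mathbb S^n$ contains no nonzero positive semidefinite matrix, then its orthogonal complement contains a positive definite matrix.*

**LEMMA 2** ([3] for part 1, [11] for part 2). *There is a polynomial $\pi$ with the following property. Let $E\neq\emptyset$ be a set defined by polynomial equations and weak inequalities, and let $f$ be a polynomial. Assume that all these polynomials have integer coefficients and degree at most four, with total encoding length $L$.*

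1. *$E$ contains a point of norm at most $2^{2^{\pi(L)}}$.*
2. *If $E$ is compact and $\min_Ef\ne0$, then $|\min_E f|\ge2^{-2^{\pi(L)}}$.*

## 2. Condition number and degree of singularity

The condition number of [15] is $\sigma:=\min\{\sigma_B,\sigma_N\}$, where

$$\sigma_B:=\max_{X\in\mathcal P^*}\lambda_{[\dim\mathcal B]}(X),\qquad \sigma_N:=\max_{(y,S)\in\mathcal D^*}\lambda_{[\dim\mathcal N]}(S).$$

A lower bound on $\sigma$ says little if the solutions may be huge, so we fix the scale.

**DEFINITION 3.** *A family of SDO problems is well scaled if the data are integers of absolute value $n^{O(1)}$, and each problem is supplied with rational feasible solutions $X^0$ and $(y^0,S^0)$ such that all eigenvalues of $X^0$ and $S^0$ lie between $n^{-O(1)}$ and $n^{O(1)}$.*

In such a family, the identity $X^*\bullet S^0+X^0\bullet S^*=X^0\bullet S^0$ bounds every optimal pair by $n^{O(1)}$. In our constructions, redundant equations are discarded by Gaussian elimination. This changes neither the feasible matrices $X$ nor the feasible slacks $S$.

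Let $\mathcal L$ be the affine set of pairs $(X,S)$ that satisfy, for some $y$, the equations of $(P)$ and $(D)$ and $C\bullet X=b^Ty$. A facial reduction step intersects a face $\mathcal F$ of $\mathbb S^n_+\times\mathbb S^n_+$ with the kernel of a linear functional that is nonnegative on $\mathcal F$ and zero on $\mathcal L\cap\operatorname{span}\mathcal F$. The degree of singularity $d$ is the least number of steps leading from the whole cone to the face

$$\{(X,S)\mid X,S\succeq0,\ \mathcal R(X)\subseteq\mathcal B,\ \mathcal R(S)\subseteq\mathcal N\}.$$

For a maximally complementary pair, $S^*\bullet X+X^*\bullet S$ vanishes on $\mathcal L$. Hence one step always reaches

$$\mathcal F_1:=\{(X,S)\mid X,S\succeq0,\ XS^*=0,\ SX^*=0\}.\tag{2}$$

**LEMMA 4.** *We have $d\le1$ if and only if $\mathcal T=\{0\}$. If $\dim\mathcal T=1$, then $d=2$.*

*Proof.* If $\mathcal T=\{0\}$, then $\mathcal F_1$ is the final face. Conversely, let $d\le1$. Then some functional $S'\bullet X+X'\bullet S$ with $S',X'\succeq0$ and $\ker S'=\mathcal B$ vanishes on $\mathcal L$. Fixing $S=S^*$ shows that $S'\bullet X$ is constant on the affine set $\{A^i\bullet X=b_i,\ S^*\bullet X=0\}$. Thus $S'-\alpha S^*$ lies in the span of the $A^i$ for some $\alpha$. For small $\epsilon>0$, the matrix $S^*+\epsilon(S'-\alpha S^*)$ is an optimal slack with kernel $\mathcal B$, so $\mathcal T=\{0\}$.

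Now let $w$ span $\mathcal T$, and let $X$ satisfy the primal equations and $XS^*=0$. If $w^TXw\ne0$, then $X^*+\epsilon(X-X^*)$, for small $\epsilon$ of the same sign, is optimal and positive definite on $\mathcal B+\mathcal T$. This is impossible, so $w^TXw=0$. The same argument applies to the dual. Therefore $w^T(X+S)w$ gives a second and final step. $\square$

**LEMMA 5.** *For any SDO problem with rational data satisfying our assumptions, deciding whether $\dim\mathcal B\ge j$ reduces in polynomial time to SDF.*

*Proof.* Consider the system

$$A^i\bullet X=\tau b_i,\quad \sum_iy_iA^i+S=\tau C,\quad C\bullet X=b^Ty,\quad \tau\ge1,$$

$$S\succeq0,\quad 0\preceq W\preceq I,\quad W\preceq X,\quad \operatorname{tr}W\ge j.$$

In any solution, $X/\tau$ is optimal, so $j\le\operatorname{rank}W\le\dim\mathcal B$. Conversely, if $j\le\dim\mathcal B$, take a large multiple of a maximally complementary solution and let $W$ be the orthogonal projector onto $\mathcal B$. $\square$

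*Remark 6.* Suppose that a well scaled family has $\sigma\ge1/2$ and $\mathcal T=\{0\}$. The supplied point lies in the neighborhood $\lambda_{\max}(XS)\le\tau\lambda_{\min}(XS)$ with $\tau=n^{O(1)}$. By [15, Theorem 18], once $X\bullet S/n<1/(4n^2\tau)$ in this neighborhood, $\dim\mathcal B$ is the number of eigenvalues of $X$ that are at least $1/(2n\tau)$. The method in [15, Corollary 19] reaches such a point in polynomially many iterations.

## 3. A well-conditioned ray of rank two

We describe linear equations by quadratic polynomials, as in the standard semidefinite relaxation. Put $x_0:=1$. For a polynomial $g(x_1,\dots,x_N)$ of degree at most two and a symmetric matrix $Z$ indexed by $0,\dots,N$, let $g[Z]$ be obtained by replacing each $x_ix_j$ by $Z_{ij}$. To *impose* $g=0$ means to add the homogeneous linear equation $g[Z]=0$. If an affine form $f$ is identified with its coefficient vector, then $f^2[Z]=f^TZf$.

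Fix a point $x^*$ and a symmetric matrix $D$ with $D_{00}=0$. Set

$$\dot x_i:=D_{0i},\qquad \Sigma_{ij}:=\big((x_i-x_i^*)(x_j-x_j^*)\big)[D].$$

Taylor expansion at $x^*$ gives

$$g[D]=\nabla g(x^*)^T\dot x+\tfrac12\nabla^2g\bullet\Sigma.\tag{3}$$

When $\Sigma\succeq0$, we say that $\Sigma$ vanishes on a variable if its diagonal entry, and hence its whole row, is zero.

The construction encodes the answer in one matrix $U^*$, which a badly conditioned matrix inequality determines uniquely. The system itself then computes a factorization of that inequality. This allows us to replace the inequality by a single scalar condition that holds with a large margin.

### 3.1. A central equation

A *program* is a sequence of additions, subtractions, multiplications and divisions by positive numbers, without tests.

**LEMMA 7.** *From an instance of SDF one can compute, in polynomial time, integers $s<k$ and a program that produces from $1$ the coefficients of a skew-adjoint linear map $K:\mathbb S^k\to\mathbb S^k$ with the following properties. The equation*

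$$U+K(U)=U^{-1},\qquad U\succ0,\tag{4}$$

*has a unique solution $U^*$, and $\|U^*\|^2=k$. The polynomial $\phi(U):=2\sum_{i,j\le s}U_{ij}^2-k$ satisfies $\phi(U^*)\ge1$ if the instance is feasible, and $\phi(U^*)\le-1$ otherwise.*

The proof is in Appendix A. Equation (4) is a variant of the skew-symmetric embedding of [13].

### 3.2. Arithmetic on spheres

A *gate* takes affine forms $\rho$, $\alpha=(\alpha_i)$ and $\beta=(\beta_j)$ in the variables introduced so far. It introduces new variables $u=(u_\circ,(u_i),(u_{ij}))$ and imposes

$$\rho u_\circ+\sum_i\alpha_iu_i=\rho,\qquad \rho u_i-\alpha_iu_\circ+\sum_j\beta_ju_{ij}=0,\qquad \rho u_{ij}-\beta_ju_i=0,\tag{5}$$

$$\|u\|^2=u_\circ.\tag{6}$$

As in the Cayley transform, the matrix of (5) is $\rho I$ plus a skew-symmetric matrix. For $\rho\ne0$, the unique solution of (5) is

$$u_\circ=\frac{\rho^2+\|\beta\|^2}{\nu},\quad u_i=\frac{\rho\alpha_i}{\nu},\quad u_{ij}=\frac{\alpha_i\beta_j}{\nu},\qquad \nu:=\rho^2+\|\alpha\|^2+\|\beta\|^2.\tag{7}$$

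Taking the inner product of (5) with $u$ shows that (7) satisfies (6) for all values of the inputs.

**LEMMA 8.** *Let $x^*$ satisfy (5) with $\rho(x^*)\ne0$. Let $D_{00}=0$ and $\Sigma\succeq0$, and let $D$ satisfy the equations imposed by the gate. If $\Sigma$ vanishes on the earlier variables, then it vanishes on $u$, and $\dot u$ is the derivative of (7) in the direction of the earlier components of $\dot x$.*

*Proof.* Each quadratic monomial in (5) contains an earlier variable. By (3), $\dot x$ therefore satisfies the linearization of (5), which determines $\dot u$ as stated. Since (7) always lies on the sphere (6), the gradient term of (3) is zero for (6). The remaining term is the sum of the diagonal entries of $\Sigma$ on $u$, so these are zero. $\square$

A *register* is a list of affine forms $r=(r_0,\dots,r_p)$ with $r_0>0$ at the point considered. It *holds* the numbers $t_i=r_i/r_0$, and $r_i$ is the *numerator* of $t_i$. We start with the register $(1)$. After a gate with $\rho=1$ and $\alpha=\beta=r$, the lists

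$$(u_{00},\dots,u_{0p},\,u_{0i}\pm u_{0j}),\qquad (u_{00},\dots,u_{0p},\,u_{ij}),\qquad (u_{j0},\dots,u_{jp},\,u_{0i})$$

are registers by (7), the last one provided $t_j>0$. They hold the old numbers together with $t_i\pm t_j$, $t_it_j$ and $t_i/t_j$, respectively. Similarly, a gate with $\rho=1$, $\alpha=r$ and $\beta=(1,z)$ loads the value of a variable $z$ into the register.

Thus a program of polynomial length is executed with polynomially many variables. Every register entry is $1$, a variable, or a sum or difference of two variables, so the coefficients stay bounded.

### 3.3. The system

Fix an instance of SDF and a sign $\varepsilon\in\{+1,-1\}$. Call $\varepsilon$ *correct* if $\varepsilon\phi(U^*)>0$. The equations are introduced in four stages. They can be written down without knowing whether $\varepsilon$ is correct. The values described in Stages 3 and 4 refer to the case in which it is. An asterisk denotes the value at the intended solution.

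*Stage 1.* Execute the program of Lemma 7. Let $\rho$ be the first entry of the resulting register, so that $0<\rho^*\le1$. Let $\tilde K$ be the map whose coefficients are the numerators of those of $K$.

*Stage 2.* Introduce a symmetric matrix $U$ of variables, with intended value $U^*$, and impose

$$\|U\|^2=k.\tag{8}$$

Define the matrices of quadratic polynomials

$$F_1:=\begin{bmatrix}\rho U&\rho I\\ \rho I&\rho U+\tilde K(U)\end{bmatrix},\qquad F:=\operatorname{Diag}(\varepsilon\phi(U),F_1).$$

By (4), $F_1^*$ is positive semidefinite, and its kernel is spanned by the columns of $J:=\begin{bmatrix}I\\-U^*\end{bmatrix}$.

*Stage 3.* Load $\rho$ and $U$, compute $F$, and run symmetric Gaussian elimination on its first $k+1$ diagonal positions. For $U$ near $U^*$ the pivots $p_j$ are positive, and we obtain

$$F=\sum_{j=0}^kp_jw_jw_j^T+\operatorname{Diag}(0,E),\qquad E=\rho^*\big(U+K(U)-U^{-1}\big).\tag{9}$$

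Impose that the numerators of the entries of $E$ vanish. This holds at $U^*$.

Next we bring the pivots close to $1$ by multiplying them by squares. At $U^*$ they lie between the extreme eigenvalues of $\operatorname{Diag}(\varepsilon\phi(U^*),\rho^*U^*)$. The equations of Stage 1 have a unique real solution, so Lemma 2 bounds $\rho^*$ from below. Equation (4) gives $\|(U^*)^{-1}\|\le\sqrt k(1+\|K\|)$. Hence we can choose a polynomially bounded integer $h\ge1$ with $2^{-2^h}\le p_j^*\le2^{2^h}$ for all $j$.

For $i=h-1,\dots,1$, apply to each pivot the map

$$p\mapsto\frac{4p}{\delta(1+p)^2},\qquad \delta=2^{-2^i}.\tag{10}$$

It sends $[\delta^2,\delta^{-2}]$ into $[\delta,\delta^{-1}]$, so the results lie in $[1/4,4]$. This is the range reduction of the scaled Newton iteration; cf. [7].

Then apply $p\mapsto4p/(1+p)^2$ another $k+2$ times. Each application replaces $1-p$ by $((1-p)/(1+p))^2$. The first gives $0\le1-p\le9/25$, and each later one at least squares this error. Denote the results by $\hat p_j$ and put $\eta_j:=1-\hat p_j$. At $U^*$ we have $\|\eta\|^2\le1/7$. Every step multiplies the pivot by the square of a positive number that the program can compute. We thus also obtain numbers $\gamma_j$ with $p_j=\gamma_j^2\hat p_j$.

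Apply a gate whose three inputs are the current $r_0$, the numerators of $\eta$, and the empty vector. By (7), the affine form $\theta:=2u_\circ-1$ has the value $(1-\|\eta\|^2)/(1+\|\eta\|^2)$. In particular, $\theta^*\ge3/4$. Direct expansion gives

$$2\hat p_j=\hat p_j^2+\sum_{i\ne j}\eta_i^2+\theta\,(1+\|\eta\|^2).$$

Finally, compute the matrix $W$ with columns $\gamma_j\hat p_jw_j$ and $\gamma_j\eta_iw_j$ $(i\ne j)$. Also compute the matrix $V$ with columns $\frac12\gamma_jw_j$ and $\frac12\gamma_j\eta_iw_j$ (all $i,j$). By (9),

$$2F^*=W^*(W^*)^T+4\theta^*V^*(V^*)^T.\tag{11}$$

Let $r_0$ be the first entry of the final register, and let $r_W$ and $r_V$ be the matrices of numerators of $W$ and $V$.

*Stage 4.* From now on, $x_i$ denotes a variable of Stages 1–3, or $x_0=1$. Introduce a variable $\xi$ and matrices of variables $P$ and $Q$, of the sizes of $W$ and $V$. Impose

$$x_i\xi=x_i\ \ (i\ge0),\qquad \xi^2=4\theta,\tag{12}$$

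$$r_0P=r_W,\qquad r_0Q=r_V,\qquad \xi Q=4\theta Q,\tag{13}$$

$$PP^T+QQ^T=2F.\tag{14}$$

### 3.4. The positive semidefinite solutions

Write all imposed equations as $A^i\bullet Z=0$, with $Z$ of order $N+1$, and let

$$\mathcal K^\varepsilon:=\{Z\succeq0\mid A^i\bullet Z=0\text{ for all }i\}.$$

The $A^i$ are computed in polynomial time. After doubling, their entries are integers of magnitude $N^{O(1)}$.

**THEOREM 9.** *The following hold.*

1. *One can compute in polynomial time a positive integer $R$ and a matrix $A^\circ$ in the span of the $A^i$, both of magnitude $N^{O(1)}$, with $A^\circ+Re_0e_0^T\succeq I$.*
2. *If $\varepsilon$ is not correct, then $\mathcal K^\varepsilon=\{0\}$. In this case put $Z^*:=0$.*
3. *If $\varepsilon$ is correct, then $\mathcal K^\varepsilon=\mathbb R_+Z^*$, where $Z^*_{00}=1$, $\operatorname{rank}Z^*=2$ and $\lambda_{[2]}(Z^*)\ge1/2$.*
4. *In both cases, the span of the $A^i$ contains a matrix $H\succeq0$ with $\ker H=\mathcal R(Z^*)$.*

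*Proof.* *Part 1.* Add the polynomials in (8) and in (6) for all gates. Since $u_\circ x_0\le(u_\circ^2+x_0^2)/2$, the resulting quadratic form is at least $\frac12\sum_{i\ge1}x_i^2-(k+N)x_0^2$. The trace of (14) and the last equation of (12) add up to $\|P\|^2+\|Q\|^2+\xi^2$ minus a quadratic form in the $x_i$ with coefficients of magnitude $N^{O(1)}$. Adding a polynomially large multiple of the first form to the second gives $A^\circ$.

*A claim about Stages 1 and 2.* Let $D$ be indexed by $0$ and the variables of these stages. Suppose that it satisfies their equations, with $D_{00}=0$, $\Sigma\succeq0$ and $J^TF_1[D]J\succeq0$. We claim that $\Sigma=0$.

By Lemma 8 and induction, $\Sigma$ and $\dot x$ vanish on Stage 1. Hence $F_1[D]=\rho^*\operatorname{Diag}(\dot U,\dot U+K(\dot U))$. Skew-adjointness of $K$ and (4) give

$$0\le(U^*)^{-1}\bullet J^TF_1[D]J=\rho^*\,\dot U\bullet\big((U^*)^{-1}+U^*-K(U^*)\big)=2\rho^*\,U^*\bullet\dot U.$$

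By (3) and (8),

$$2U^*\bullet\dot U+\sum_{a,b}(U_{ab}-U^*_{ab})^2[D]=0.$$

All terms are nonnegative, so $\Sigma$ vanishes on $U$. This proves the claim.

*Part 2.* Suppose that $0\ne Z\in\mathcal K^\varepsilon$. By part 1 we may scale $Z$ so that $Z_{00}=1$. By (14), $F[Z]\succeq0$. Restrict $Z$ to Stages 1 and 2, put $\hat x:=(1,x^*)$, and apply the claim to $D=Z-\hat x\hat x^T$. It gives $(x_i-x_i^*)^2[Z]=0$ for these variables. Since $Z\succeq0$, the restriction equals $\hat x\hat x^T$. The first diagonal entry of $F[Z]$ is then $\varepsilon\phi(U^*)<0$, a contradiction.

*Part 3.* Consider the two points given by

$$x=x^*,\qquad P=W^*,\qquad Q=\xi V^*,\qquad \xi=1\pm\sqrt{4\theta^*-1}.$$

Let $Z^*$ be the average of their rank one matrices. The averages of $\xi$ and $\xi^2$ are $1$ and $4\theta^*$. Together with (11), this shows that $Z^*$ satisfies (12)–(14), so $Z^*\in\mathcal K^\varepsilon$. Its principal submatrix on $(x_0,\xi)$ is $\begin{bmatrix}1&1\\1&4\theta^*\end{bmatrix}$. Hence it has rank two, and $\lambda_{[2]}(Z^*)\ge2-\sqrt2$ by interlacing.

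The kernel $\Lambda$ of $Z^*$ consists of the affine forms that vanish at both points. It is spanned by the forms $x_i-x_i^*$ and the entries of

$$\bar P:=P-W^*,\qquad \bar Q:=Q-\xi V^*.$$

We prove the following statement.

$(*)$ *If $D$ satisfies all the equations and the bilinear form $(fg)[D]$ is positive semidefinite on $\Lambda$, then this form is zero on $\Lambda$.*

Subtracting $D_{00}Z^*$, we may assume $D_{00}=0$. If $F^*z=0$, then (11) gives $(W^*)^Tz=0$ and $(V^*)^Tz=0$. The entries of $P^Tz$ and $Q^Tz$ then belong to $\Lambda$, and (14) yields $z^TF[D]z\ge0$. In particular, $J^TF_1[D]J\succeq0$. By the claim, $\Sigma$ vanishes on Stages 1 and 2, and $\dot x$ vanishes on Stage 1.

With Stage 1 fixed, the gates make the variables of Stage 3 smooth functions of $U$ near $U^*$. By Lemma 8, $\Sigma$ vanishes on Stage 3, and $\dot x$ is the derivative of these functions in the direction $\dot U$. The numerators of $E$ equal $E$ times a positive function of $U$, and $E^*=0$. The equations imposed after (9) therefore give

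$$\dot U+K(\dot U)+(U^*)^{-1}\dot U(U^*)^{-1}=0.$$

Taking the inner product with $\dot U$ shows that $\dot U=0$. Thus $\dot x=0$, and by (3), $g[D]=0$ for every quadratic polynomial $g$ in the $x_i$.

Let $f$ be an affine form in the $x_i$. Equations (12) give

$$(f\xi)[D]=0,\qquad \xi^2[D]=0.\tag{15}$$

Since $(f-f^*)^2[D]=0$, the Cauchy–Schwarz inequality gives $(fg)[D]=f^*g[D]$ for all $g\in\Lambda$. Substitute $P=\bar P+W^*$ and $Q=\bar Q+\xi V^*$ into (13). Using $r_0^*>0$, we obtain in turn

$$\bar P[D]=0,\qquad \bar Q[D]=0,\qquad (\xi\bar Q)[D]=0.$$

The trace of (14) now reads $\|\bar P\|^2[D]+\|\bar Q\|^2[D]=0$. Thus the positive semidefinite form vanishes on a spanning set of $\Lambda$, which proves $(*)$.

Now let $Z\in\mathcal K^\varepsilon$. By $(*)$, $\mathcal R(Z)\subseteq\mathcal R(Z^*)$. By (15), $Z-Z_{00}Z^*$ has a zero principal submatrix on $(x_0,\xi)$. A vector in $\mathcal R(Z^*)$ is determined by these two coordinates, so $Z=Z_{00}Z^*$.

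*Part 4.* Let the columns of $G$ be a basis of $\ker Z^*$. By part 2 or by $(*)$, the subspace $\{G^TDG\mid A^i\bullet D=0\text{ for all }i\}$ contains no nonzero positive semidefinite matrix. Lemma 1 gives $H_0\succ0$ orthogonal to it, and we take $H:=GH_0G^T$. $\square$

*Remark 10.* The second dimension plays an algebraic role. Suppose that the positive semidefinite solutions of a rational system are the multiples of $(1,x)(1,x)^T$. Every real Galois conjugate of $x$ gives a solution too, so $x$ is its own only real conjugate. This already excludes $x=\sqrt2$. In our system, the inequality $4\theta\ge1$ implied by (12) provides the sign condition that can tell conjugates apart.

## 4. Identification with condition number one

The next lemma makes a given spectrahedron the optimal set of a problem whose dual solution is trivial. Its use of off-diagonal entries resembles the example in [21].

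**LEMMA 11.** *Let $A^i\in\mathbb S^{n-1}$ and $b$ be integral, and let $Z^*$ have maximal rank in $\mathcal Z:=\{Z\succeq0\mid A^i\bullet Z=b_i\}$. Suppose that the span of the $A^i$ contains $H\succeq0$ with $\ker H=\mathcal R(Z^*)$. Let a rational vector $\lambda$ with $\sum_i\lambda_iA^i\succeq I$ and a $0/1$ vector $f$ with $Z^*f\ne0$ be given. Then the problem*

$$\min\left\{t\ \middle|\ A^i\bullet Z-2(\operatorname{tr}A^i-b_i)f^Th=b_i,\quad X=\begin{bmatrix}Z&h\\h^T&t\end{bmatrix}\succeq0\right\}\tag{16}$$

*has $\mathcal P^*=\{\operatorname{Diag}(Z,0)\mid Z\in\mathcal Z\}$, the unique optimal slack $e_ne_n^T$, and $d\le2$. It is well scaled if $A^i$, $b$, $\sum_i\lambda_iA^i$ and $\lambda^Tb$ have magnitude $n^{O(1)}$.*

*Proof.* The point $Z=I$, $h=f/(2\|f\|^2)$, $t=1$ is feasible and has eigenvalues in $[1/2,3/2]$. The dual equations say that

$$S=\begin{bmatrix}S_{11}&\omega f\\ \omega f^T&1\end{bmatrix},\qquad S_{11}=-\sum_iy_iA^i,\qquad \omega=-\operatorname{tr}S_{11}-b^Ty.$$

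Put $a:=\sum_i\lambda_i(\operatorname{tr}A^i-b_i)$ and $\epsilon:=1/(1+4a^2\|f\|^2)$. The choice $y=-\epsilon\lambda$ gives $S\succeq\frac\epsilon2I$. This proves the statement on scaling.

Since $t=0$ forces $h=0$, the primal optimal set is as stated. Let $X^*=\operatorname{Diag}(Z^*,0)$, and let $S$ satisfy the dual equations and $SX^*=0$. Then $\omega f^TZ^*=0$, so $\omega=0$. Also $b^Ty=-S_{11}\bullet Z^*=0$. Hence $\operatorname{tr}S_{11}=0$. If in addition $S\succeq0$, then $S=e_ne_n^T$.

It follows that $H\bullet Z+\operatorname{tr}S_{11}$ vanishes on $\mathcal L\cap\operatorname{span}\mathcal F_1$, with $\mathcal F_1$ as in (2). This functional gives a second and final reduction step. $\square$

**THEOREM 12.** *From an instance of SDF one can construct in polynomial time two well scaled SDO problems, each with $\sigma=1$, $d=2$ and $\mathcal N=\operatorname{span}\{e_n\}$, such that the following hold.*

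1. *In the first problem, $\dim\mathcal B=3$ if the instance is feasible, and $\dim\mathcal B=1$ otherwise.*
2. *The second problem has a unique optimal pair and $\dim\mathcal B=2$. There are two known orthogonal coordinate subspaces such that $\mathcal B$ lies in the first if the instance is feasible, and in the second otherwise.*

*Proof.* Apply Lemma 11 to the sets

$$\mathcal Z_1:=\{\operatorname{Diag}(Z,z)\mid Z\in\mathcal K^{+1},\ z\ge0,\ Z_{00}+z=3\},$$

$$\mathcal Z_2:=\{\operatorname{Diag}(Z,Z')\mid Z\in\mathcal K^{+1},\ Z'\in\mathcal K^{-1},\ Z_{00}+Z'_{00}=2\}.$$

The off-diagonal blocks are set to zero by equations. In each case, let $f$ be the indicator vector of the two indices in the normalizing equation. Parts 1 and 4 of Theorem 9, together with that equation, supply $\lambda$ and $H$.

A matrix of maximal rank in $\mathcal Z_1$ is $\operatorname{Diag}(2Z^*,1)$ if the instance is feasible, and $\operatorname{Diag}(0,3)$ otherwise. Exactly one sign is correct, so $\mathcal Z_2$ is a single matrix, with $2Z^*$ in the block of that sign and zero in the other.

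None of these matrices annihilates $f$, and their positive eigenvalues are at least $1$. Thus $\sigma_B\ge1=\sigma_N$. Finally, $\mathcal T\ne\{0\}$, so $d=2$ by Lemmas 4 and 11. $\square$

**COROLLARY 13.** *For well scaled problems with $\sigma=1$ and $d=2$, a polynomial time algorithm for any of the following tasks would solve SDF in polynomial time:*

1. *deciding whether a given integral optimal pair is maximally complementary;*
2. *finding a vector at an angle less than $45^\circ$ from $\mathcal B$, given the dimensions of $\mathcal B$, $\mathcal T$ and $\mathcal N$;*
3. *finding a matrix at distance less than $1$ from $\mathcal P^*$, given the same dimensions.*

*Proof.* In the first problem of Theorem 12, the pair $(3e_{n-1}e_{n-1}^T,e_ne_n^T)$ is always optimal. It is maximally complementary exactly when the instance is infeasible. In the second problem, a vector as in task 2 has more than half of its squared norm in the coordinate subspace containing $\mathcal B$. Moreover, the optimal entry $Z_{00}$ is $2$ or $0$ according to the answer. $\square$

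## 5. Identification with one degenerate direction

In Theorem 12 the subspace $\mathcal T$ is large. We now show that a single direction suffices for PosSLP-hardness.

A *damped program* of length $\ell$ consists of $x_0=1$ and the equations

$$g_i:=x_i-\kappa f_i=0,\qquad i=1,\dots,\ell,\qquad \kappa:=\frac1{8\ell},$$

where each $f_i$ is $x_j+x_k$, $x_j-x_k$ or $x_jx_k$ with $0\le j,k<i$. Its solution satisfies $|x_i^*|\le2\kappa$ for $i\ge1$. Similar rescalings of arithmetic circuits appear in [9].

Put $\alpha:=x^*_{\ell-1}$ and $\beta:=x^*_\ell$. We call the program *admissible* if $f_{\ell-1}$ and $f_\ell$ are products with $0<j<k$, if $\beta\ne0$, and if $r:=\alpha/\beta$ satisfies $1/2\le|r|\le2$.

**LEMMA 14.** *From an instance of PosSLP with value $v$ one can compute in polynomial time an admissible damped program such that $r>0$ if and only if $v>0$.*

*Proof.* The number $t:=2v-1$ is nonzero, and $1\le|t|\le2^{2^h}$ for a known $h$ linear in the length of the instance. For $i=h-1,\dots,0$, replace $t$ by $\delta(t+1/t)/2$ with $\delta=2^{-2^i}$. This preserves the sign and moves $|t|$ from $[\delta^2,\delta^{-2}]$ into $[\delta,\delta^{-1}]$. At the end, $1/2\le|t|\le2$.

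To obtain a damped program, represent each number as a quotient of two variables. The product, quotient, and sum or difference of $p/q$ and $p'/q'$ are represented by

$$\frac{\kappa pp'}{\kappa qq'},\qquad \frac{\kappa pq'}{\kappa qp'},\qquad \frac{\kappa(\kappa pq'\pm\kappa qp')}{\kappa(\kappa qq')x_0}.$$

These quotients do not depend on $\kappa$. Finally, append the variable $\kappa x_0x_0$, and multiply the last numerator and denominator by it. $\square$

Given an admissible program, let $n:=3\ell+6$. Let $X\in\mathbb S^n$ have diagonal blocks $Z^1,Z^2,Z^3\in\mathbb S^{\ell+1}$, $Y\in\mathbb S^2$ and $z\in\mathbb R$, and put $\bar Z:=(Z^1+Z^2+Z^3)/8$. Consider the following problem, with denominators cleared in the equations:

$$\begin{aligned}\min\quad&\operatorname{tr}(Z^1+Z^2+Z^3)+Z^1_{\ell\ell}+Y_{22}\\ \text{s.t.}\quad&g_i[Z^j]=0,\qquad i=1,\dots,\ell,\quad j=1,2,3,\\ &\bar Z_{00}=1,\quad Y_{11}=Z^1_{00},\quad Y_{12}=\bar Z_{0,\ell-1},\quad z=Z^2_{00}-1,\\ &Z^2_{0\ell}-Z^1_{0\ell}=\bar Z_{0\ell}+\bar Z_{0,\ell-1},\qquad X\succeq0.\end{aligned}\tag{17}$$

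Write $\hat x:=(1,x^*)$. For $s>0$, the block diagonal matrix $X_s$ with

$$(Z^1,Z^2,Z^3)=(s,\ s+1+r,\ 7-2s-r)\,\hat x\hat x^T,\qquad Y=\begin{bmatrix}s&\alpha\\ \alpha&\alpha^2/s\end{bmatrix},\qquad z=s+r$$

satisfies the equations. Its objective value is

$$8\|\hat x\|^2+s\beta^2+\frac{\alpha^2}{s}=p^*+\frac{\beta^2(s-|r|)^2}{s},\qquad p^*:=8\|\hat x\|^2+2|\alpha\beta|.\tag{18}$$

Thus a possibly very flat objective selects $s=|r|$, and then $z=|r|+r$ reveals the sign of $r$.

**LEMMA 15.** *The problems (17) are well scaled, with $\sigma\ge1/2$ and $\dim\mathcal N=n-5$. If $r>0$, then $\dim\mathcal B=5$ and $\mathcal T=\{0\}$. If $r<0$, then $\dim\mathcal B=4$ and $\mathcal T=\operatorname{span}\{e_n\}$.*

*Proof.* Let $\tilde Z\in\mathbb S^{\ell+1}$ agree with the identity except in the entries $\tilde Z_{0i}=\tilde Z_{i0}$, $i\ge1$, which are determined successively by $g_i[\tilde Z]=0$. These entries are at most $2\kappa$ in absolute value, so the eigenvalues of $\tilde Z$ lie in $[3/4,5/4]$. Admissibility gives $\tilde Z_{0,\ell-1}=\tilde Z_{0\ell}=0$. Hence $\operatorname{Diag}(2\tilde Z,2\tilde Z,4\tilde Z,2,1,1)$ is feasible. Adding $\frac12(Y_{11}-Z^1_{00})+\frac12(z-Z^2_{00})$ to the objective gives a diagonal dual slack with entries in $[1/2,2]$. Thus the problems are well scaled.

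We next construct an optimal slack. Put $\zeta:=\alpha/|r|$, so that $|\zeta|=|\beta|$ and $\zeta\alpha=|\alpha\beta|$. Define

$$S_Y:=\begin{bmatrix}\beta^2&-\zeta\\-\zeta&1\end{bmatrix},\qquad q_2=q_3:=1+\sum_{i=1}^\ell x_i^2+\frac\zeta4x_{\ell-1},\qquad q_1:=q_2+x_\ell^2-\beta^2.$$

The matrix $S_Y$ is positive semidefinite of rank one. Subject to the equations of (17), the objective equals $\sum_jq_j[Z^j]+S_Y\bullet Y$. Moreover, $q_j(x^*)=p^*/8$ for each $j$.

Fix $j$. We have $\|\nabla q_j(x^*)\|_1\le8\kappa\ell=1$ and $\|\nabla g_i(x^*)-e_i\|_1\le2\kappa$. Hence $\nabla q_j(x^*)=\sum_i\lambda_i\nabla g_i(x^*)$ for some $\lambda$ with $\|\lambda\|_1\le2$. It follows that

$$q_j-\frac{p^*}8-\sum_i\lambda_ig_i=(x-x^*)^TM_j(x-x^*),\qquad M_j\succeq(1-2\kappa)I\succeq\tfrac12I.$$

Let $S^j\in\mathbb S^{\ell+1}$ be the matrix of the right-hand side. It is positive semidefinite, and its kernel is spanned by $\hat x$. Since $M_j$ is a principal submatrix, the positive eigenvalues of $S^j$ are at least $1/2$.

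Put $S^*:=\operatorname{Diag}(S^1,S^2,S^3,S_Y,0)$. Subject to the equations, the objective equals $p^*+S^*\bullet X$, so $S^*$ is a feasible slack. It has rank $n-5$. The matrix $X^*:=X_{|r|}$ is feasible with value $p^*$, so the pair $(X^*,S^*)$ is optimal. The first four blocks of $X^*$ have rank one, with eigenvalues at least $1/2$. If $r>0$, then $z=2r\ge1$, and the pair is strictly complementary.

Let $r<0$. An optimal $X$ satisfies $XS^*=0$. Thus $Z^j=s_j\hat x\hat x^T$ and $Y_{12}=\zeta Y_{11}$. The equations give $s_1=|r|$, and then, because $\beta\ne0$, they give $z=s_1+r=0$. For an optimal slack $S$ and $0<\epsilon\le1$, the matrix $X_{|r|+\epsilon}$ is feasible, and (18) gives

$$\epsilon S_{nn}\le S\bullet X_{|r|+\epsilon}\le2\beta^2\epsilon^2.$$

Hence $S_{nn}=0$, and $e_n\in\mathcal T$. The ranks of $X^*$ and $S^*$ add up to $n-1$, so the pair is maximally complementary. In both cases, $\sigma\ge1/2$. $\square$

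**THEOREM 16.** *Deciding whether an SDO problem has a strictly complementary solution is PosSLP-hard, even for well scaled problems with $\sigma\ge1/2$, $\dim\mathcal T\le1$, $d\le2$ and $\dim\mathcal B\le5$.*

*Proof.* Combine Lemmas 4, 14 and 15. $\square$

The same construction gives an unconditional bound for the central path.

**THEOREM 17.** *There is a well scaled family with one problem of each order $n=3\ell+6$, $\ell\ge5$, such that $\sigma\ge1/2$, $d=2$, $\dim\mathcal B=4$, $\dim\mathcal T=1$, and*

$$\lambda_{[5]}(X(\mu))\ge\frac1{n+1},\qquad \lambda_{[n-5]}(S(\mu))\ge\frac1{2(n+1)}\qquad\text{for all }\mu\ge2^{-2^{n/3-3}}.$$

*In particular, if (1) holds for all $0<\mu\le1$, then $c\ge2^{2^{n/3-5}}/(n+1)^2$.*

*Proof.* Use (17) with $f_i=x_{i-1}^2$ for $i\le\ell-4$ and

$$f_{\ell-3}=x_0-x_1,\quad f_{\ell-2}=x_1-x_0,\quad f_{\ell-1}=x_{\ell-4}x_{\ell-2},\quad f_\ell=x_{\ell-4}x_{\ell-3}.$$

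This program is admissible, with $r=-1$ and $\beta^2\le\kappa^{2^{\ell-3}}\le2^{-2^{n/3-3}}$. The feasible matrix $X_2$ has five eigenvalues that are at least $1$, and $X_2\bullet S^*=\beta^2/2$ by (18). Since $(X_2-X(\mu))\bullet(S^*-S(\mu))=0$, for $\mu\ge\beta^2$ we have

$$X_2\bullet S(\mu)+X(\mu)\bullet S^*=n\mu+\beta^2/2\le(n+1)\mu.$$

Dividing by $\mu$ gives $X_2\bullet X(\mu)^{-1}+S^*\bullet S(\mu)^{-1}\le n+1$. Therefore $X_2\preceq(n+1)X(\mu)$ and $S^*\preceq(n+1)S(\mu)$, which gives the eigenvalue bounds. The bound on $c$ follows by applying (1) to $\lambda_{[5]}(X(\mu))$ at $\mu=2^{-2^{n/3-3}}$. $\square$

## 6. Concluding remarks

For well scaled, strictly complementary problems, the condition number of [15] controls the cost of identification. We have shown that this ends as soon as strict complementarity may fail. With $\sigma=1$ and $d=2$, computing $\dim\mathcal B$ is as hard as it is for arbitrary problems. Hence an algorithm whose running time is polynomial in the input length, for each fixed $d$ and each fixed lower bound on $\sigma$, exists only if SDF is in P. For identification from the eigenvalues of central solutions, Theorem 17 shows unconditionally that the constant $c$ cannot be replaced by a polynomial in $n$, $1/\sigma$ and the size of the data.

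Our results concern the exact optimal partition and the distance to the optimal set. They give no lower bound for computing a complementary pair with small infeasibility when the ranks are already known. We also leave open whether identification reduces to PosSLP for well scaled problems with $\sigma\ge1/2$ and bounded $\dim\mathcal T$, which would match Theorem 16.

## Appendix A. Proof of Lemma 7

We first pass to a zero-sum game with nonzero value. The bounds involved are of the kind proved in [18]; for the relation between SDO and semidefinite games, see [8]. When applying Lemma 2, we write positive semidefinite matrices as $WW^T$, define doubly exponential constants by repeated squaring, and confine auxiliary variables to intervals with such endpoints.

Let the instance be $Y\succeq0$, $M^j\bullet Y\le a_j$, $j=1,\dots,q$, with $Y$ of order $s-1$. By Lemma 2, we can choose $\Delta=2^{2^{h_1}}$ and $\delta=2^{-2^{h_2}}$, with $h_1$ and $h_2$ polynomially bounded, so that two properties hold. A feasible instance has a solution with $\operatorname{tr}Y<\Delta$. In an infeasible instance, every $Y\succeq0$ with $\operatorname{tr}Y\le\Delta$ violates some inequality by more than $\delta$. Put

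$$G^0:=\operatorname{Diag}(-I,\Delta),\qquad G^j:=\operatorname{Diag}(-M^j,a_j+\delta),\qquad v:=\max_{Y\in\mathbb S^s_+,\ \operatorname{tr}Y=1}\ \min_{0\le j\le q}G^j\bullet Y.$$

If the instance is feasible, then $v>0$. If $v\ge0$, then the last diagonal entry of a maximizer is positive, because $G^0\bullet Y\ge0$. Dividing its leading block by that entry gives a matrix of trace at most $\Delta$ with all violations at most $\delta$. Thus $v<0$ for an infeasible instance.

Let $k:=s+q+1$. Lemma 2 bounds $|v|$ from below. After multiplying all $G^j$ by a number $2^{2^{h_3}}$ with $h_3$ polynomially bounded, we may assume $|v|\ge k$.

Place each $G^j$ in the leading block of $\mathbb S^k$, and let $E^0,\dots,E^q$ be the diagonal unit matrices in the remaining positions. Define

$$K(U):=\sum_{j=0}^q\big((G^j\bullet U)E^j-(E^j\bullet U)G^j\big).$$

This map is skew-adjoint, and its coefficients are computed by a program of polynomial length. The operator $K+\partial(-\log\det)$ is maximal monotone. By Minty's theorem [14], adding the identity to it gives an operator that takes every value at exactly one point. Hence (4) has a unique solution $U^*$. The inner product of (4) with $U^*$ gives $\|U^*\|^2=k$.

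The function $t\mapsto1/t-t$ is injective on $(0,\infty)$, so $U^*$ is a spectral function of $K(U^*)$. It therefore has the form $\operatorname{Diag}(Y,\omega_0,\dots,\omega_q)$, where

$$Y-Y^{-1}=\sum_j\omega_jG^j,\qquad \omega_j-\omega_j^{-1}=-G^j\bullet Y.$$

If $v\ge k$, take the inner product of the first equation with a maximizer in the definition of $v$. This gives $k\sum_j\omega_j\le\sqrt k$. Hence $\|Y\|^2\ge k-1/k$ and $\phi(U^*)\ge1$.

If $v\le-k$, the minimax theorem gives a probability vector $(\tau_j)$ with $\sum_j\tau_jG^j\preceq-kI$. Averaging the second equation with these weights gives $k\operatorname{tr}Y\le\sqrt k$. Hence $\|Y\|^2\le1/k$ and $\phi(U^*)\le-1$. $\square$
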